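# The sample cost of non-signalling in inductive quantum learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monràs, Sentís and Wittek showed that a non-signalling quantum learner loses its advantage over learners that first measure the training set as the number $n$ of test instances grows. We determine, up to logarithmic factors, how large this advantage can be in sample complexity at each $n$. Learning to recognize an unknown pure state in dimension $d$ with excess risk $\epsilon$ takes $\Theta(\min\{n,d\}/\epsilon)$ examples under non-signalling, and $O(1/\epsilon)$ without it. Measuring first can therefore cost a factor $d/n$ in examples when $n\le d$. Conversely, for every binary classification problem and fixed accuracy, a factor $O((d/n)\log^3 2n)$ suffices, whatever the size of the training register. Both bounds come from test inputs that behave as fermions. For classical test instances, the worst-case cost of serving $n$ instances instead of one is $\Theta(\sqrt n)$.

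---

A classical training set can be consulted any number of times. A quantum training set is disturbed by use, so the number of examples a learner needs may depend on the number of predictions it has to make. There are two obvious ways to cope. The learner can measure the training set once and keep a classical rule, or it can give each test instance its own share of the examples. How much better can a general inductive learner do?

Monràs, Sentís and Wittek [1] provided a framework for this question. They call a learner inductive if it is non-signalling among the test instances. Using the de Finetti theorem [2], they approximate its risk to order $n^{-1/6}$ by that of a learner that measures first. They also point to sample complexity as a subject to be studied in this framework. Later de Finetti theorems for channels converge as $n^{-1/2}$ [3,4]. All these bounds need $n$ to exceed the square of the dimension $d$ of a test instance.

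Separations between coherent and measure-first protocols are also known [5,6]. In particular, Ref. [6] obtains $O(1/\epsilon)$ against $\Omega(d/\epsilon)$ copies for tasks with a fixed number of quantum outputs. Dividing the training set among the test instances is discussed in Ref. [7]. These works do not determine how the advantage depends on $n$.

In this Letter we determine that dependence. For recognizing a pure state, we prove that the better of the two obvious strategies is optimal up to a constant, for all $n$ and $d$. We then show that this example is essentially the extreme case: no binary classification problem gives non-signalling learners a larger advantage, apart from logarithmic factors.

*Sample complexity.* All systems are finite-dimensional. The training register is $A$, a test register is $X$, and labels are $\pm1$. We write $d=\dim X$ and $k=\min\{n,d\}$. The operator norm is $\|\cdot\|$, and a contraction means a Hermitian operator of norm at most one. The following is Definition 1 of Ref. [1] for binary labels.

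**Definition 1.** A learner for $n$ test instances is a POVM $\{G_y\}_{y\in\{\pm1\}^n}$ on $A\otimes X^{\otimes n}$. It is *non-signalling* if, for every $i$, the operator
$$Z_i=\sum_y y_iG_y \tag{1}$$
acts only on $AX_i$. It is *measure-first* if it measures $A$, obtains a contraction $\hat H$ on $X$, and then measures $(I\pm\hat H)/2$ on each test instance.

The risk is the expected fraction of wrong labels on independent, identically distributed test instances. A random permutation of the instances does not change it, so we assume that every $Z_i$ is a copy of one contraction $Z$ on $AX$. On a training state $\rho$, the learner acts on each instance as the classifier
$$H_\rho=\operatorname{tr}_A[(\rho\otimes I)Z].$$
If the two classes have subnormalized states $\sigma_\pm$, the risk is
$$\tfrac12-\tfrac12\operatorname{tr}[H_\rho(\sigma_+-\sigma_-)]. \tag{2}$$
The *excess risk* is the risk minus that of the best classifier for $\sigma_\pm$.

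**Definition 2.** A learning problem is a family of pairs $(\tau,\sigma)$, where $\tau$ is the state of one training example and $\sigma=\sigma_+\oplus\sigma_-$ is that of a labelled test instance. The sample complexity $m_n(\epsilon)$ is the least $m$ for which one non-signalling learner for $n$ instances, given $\tau^{\otimes m}$, has excess risk at most $\epsilon$ throughout the family. The same quantity for measure-first learners is $m_{\rm MF}(\epsilon)$.

Ordinary supervised learning has $\tau=\sigma$. As in Ref. [1], other training states are allowed. The two obvious strategies give
$$m_1\le m_n\le\min\{n\,m_1,\;m_{\rm MF}\}. \tag{3}$$

*Classical test instances.* Suppose that the training examples are quantum but the test instances are letters of a finite alphabet. Then dividing the training set is quadratically wasteful.

**Theorem 1.** For every problem with classical test instances and every $0<\gamma<1$,
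$$m_n(\epsilon+\gamma)\le\lceil3\gamma^{-3/2}\sqrt n\,\rceil\,m_1(\epsilon).$$
For every $n$ there is such a problem with $m_1(0)=1$ and $m_n(1/4)\ge\sqrt n/3$.

The upper bound uses the weak collective measurements of Sinha [8], with compactly supported noise as in Chen, O'Donnell, Pelecanos and Wright [9]. We cancel their back-action exactly, as non-signalling requires. The result is a multi-copy joint measurement in the sense of Ref. [10]. The lower bound combines the vector-in-subspace problem [11] with the known incompatibility of anticommuting observables [12].

*Quantum test instances.* This saving can disappear when the test instances are quantum. Consider the following *recognition problem* in dimension $d\ge2$. A pure state $\psi$ is unknown. Each example is $\psi$ with label $+1$ or $I/d$ with label $-1$, with equal probability. Training and test examples have the same distribution. A single test instance can be handled with $O(1/\epsilon)$ examples by projecting on the symmetric subspace [13].

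**Theorem 2 (Main result: lower bound).** Let $\ell=\min\{n,d-1\}$. Every non-signalling learner for the recognition problem with $m$ examples has, for some $\psi$, excess risk at least
$$\frac{d-1}{2d}\left(1-\sqrt{\frac m{m+\ell}}\right). \tag{4}$$
For $0<\epsilon\le1/16$,
$$\frac k{32\epsilon}\le m_n(\epsilon)\le\frac k\epsilon,\qquad \frac d{32\epsilon}\le m_{\rm MF}(\epsilon)\le\frac d\epsilon. \tag{5}$$
A learner that may signal needs at most $8/\epsilon$ examples, for all $n$ and $d$.

In particular, a non-signalling learner with $m\ll\min\{n,d\}$ examples does hardly better than guessing.

The obstruction is not special to this problem. Put a totally antisymmetric state on some of the test registers, and a fixed orthogonal state $|0\rangle$ on the others. The occupied positions then behave as fermions. Operators that empty different registers anticommute, which limits how well they can be measured jointly. This yields a constraint on every inductive learner.

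**Lemma 1 (Exclusion inequality).** Let $Z$ come from a non-signalling learner for $n$ instances. Let $|0\rangle,\dots,|\ell\rangle$ be orthonormal in $X$, with $1\le\ell\le n$, and let $Z_{0a}=\langle0|Z|a\rangle$, an operator on $A$. Then
$$\sum_{a=1}^{\ell}Z_{0a}^\dagger Z_{0a}\le\frac n{n-\ell+1}\,I. \tag{6}$$

For a general contraction, such as the swap, the left side can have norm $\ell$. The improvement in Eq. (6) reduces the number of copies needed to estimate $H_\rho$.

**Theorem 3 (Main result: converse).** There is an absolute constant $C$ with the following property. For every non-signalling learner for $n$ instances and every $0<\gamma\le1$, there is a measurement on
$$r\le C\,\frac dk\,\log^3(2k)\,\frac{\log(2/\gamma)}{\gamma^2} \tag{7}$$
copies of $A$ whose outcome is a contraction $\hat H$ satisfying $\mathbb E\|\hat H-H_\rho\|\le2\gamma$ on every input $\rho^{\otimes r}$. Consequently, for every learning problem, $m_{\rm MF}(\epsilon+\gamma)$ is at most $m_n(\epsilon)$ times the right side of Eq. (7).

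The proof follows the dimension-free shadow tomography of Jeronimo, Huang and Liu [14] in combining successive pretty good measurements with a minimax argument; see also Grewal *et al.* [15]. Applied to a net of the observables $\langle\phi|Z|\phi\rangle$, those results cost order $d$ copies or more, whatever $n$ is. This essentially covers the case $n=1$. The further gain comes from Lemma 1 and a matrix-valued analysis that can exploit it. All proofs are in the Supplemental Material.

*Discussion.* Take $\epsilon=\gamma=1/32$. Theorems 2 and 3 give
$$\frac d{64k}\;\le\;\sup\frac{m_{\rm MF}(\epsilon+\gamma)}{m_n(\epsilon)}\;\le\;C'\,\frac dk\log^3(2k), \tag{8}$$
where $C'$ is absolute and the supremum is over binary problems with $d$-dimensional test instances and $0<m_n(\epsilon)<\infty$. Thus, measured in examples and up to logarithms, the equivalence of Ref. [1] sets in at $n\approx d$. It cannot set in earlier, even for ordinary labelled examples. This threshold is exponential in the number of qubits of a test instance and independent of $\dim A$.

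The theorems also determine the worst-case cost of making $n$ predictions instead of one. At these accuracies it is a factor $\Theta(\min\{n,d\})$, with no logarithms. The upper bound follows from Eq. (3) and Theorem 3 with $n=1$, and the lower bound from Eq. (5).

The lower bound is stable under weak signalling. If each $Z_i$ is only within $\delta$ in norm of an operator on $AX_i$, then excess risk $1/16$ still needs $\Omega(\min\{n,d,\delta^{-2}\})$ examples. A similar bound holds for programmable discrimination of two unknown pure states [16]. Theorem 3 extends to the quantum outputs allowed in Ref. [1], with a constant depending on the output dimension.

*Outlook.* Theorem 3 spends extra copies of the training set, so it does not bound the difference in risk at equal sample size. Its measurement need not be computationally efficient. We do not know the correct logarithmic factor in Eq. (8).

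One may also strengthen Definition 1 by requiring every subset of outputs to be independent of the remaining inputs, as in Ref. [3]. All our results hold under this stronger condition, except possibly the upper bound in Theorem 1. Whether a factor $O(\sqrt n)$ still suffices there is left open.

## Supplemental material: Proof of the main results

We begin with Theorem 2. Write $\psi$ also for the projector on the unknown state, and put $\psi^\perp=(I-\psi)/(d-1)$. Define the *contrast* of a learner by
$$\Delta=\Pr[+1\mid\text{test state }\psi]-\Pr[+1\mid\text{test state }\psi^\perp].$$
Since $\sigma_+-\sigma_-=\frac{d-1}{2d}(\psi-\psi^\perp)$, Eq. (2) shows that
$$\text{excess risk}=\frac{d-1}{2d}(1-\Delta). \tag{9}$$
We need two lemmas, which are proved in the next section.

**Lemma 2.** Let $\ell=\min\{n,d-1\}$. For a non-signalling learner with training state $\psi^{\otimes m}$, the Haar average of $\Delta$ is at most $\sqrt{m/(m+\ell)}$.

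**Lemma 3.** For the recognition problem, there is a signalling learner with training state $\psi^{\otimes M}$ that has $1-\Delta\le8/(M+1)$ at every test position.

*Proof of Theorem 2.* A training set of $m$ labelled examples can be prepared from $\psi^{\otimes m}$. Lemma 2 and Eq. (9) therefore give Eq. (4). Since $1-\sqrt x\ge(1-x)/2$, this bound is at least $\ell/[8(m+\ell)]$. Excess risk $\epsilon\le1/16$ thus requires
$$m\ge\ell\left(\frac1{8\epsilon}-1\right)\ge\frac{\ell}{16\epsilon}\ge\frac k{32\epsilon}.$$
Taking $n=d$ gives the lower bound on $m_{\rm MF}$.

For the upper bounds, let $M$ be the number of positive training examples. It is binomial, and $\mathbb E[1/(M+1)]\le2/(m+1)$.

First, give $j=\lfloor M/n\rfloor$ copies of $\psi$ to each test instance. Measure the projector on the symmetric subspace of these $j+1$ systems, and answer $+1$ on acceptance. This learner is non-signalling, and $1-\Delta=1/(j+1)\le n/(M+1)$.

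Second, estimate $\psi$ by the optimal covariant measurement, whose outcome $\hat\psi$ has mean fidelity $F=(M+1)/(M+d)$ [17]. Use $\hat H=2\hat\psi-I$. Then
$$\Delta=F-\frac{1-F}{d-1}=\frac M{M+d},\qquad 1-\Delta\le\frac d{M+1}.$$

By Eq. (9), these two learners and that of Lemma 3 have excess risks at most $n/(m+1)$, $d/(m+1)$ and $8/(m+1)$, respectively. ∎

We turn to Theorem 3. The pretty good measurement of a finite ensemble $\{\pi_\theta,\omega_\theta\}$ with average state $\bar\omega$ has elements $\pi_\theta\bar\omega^{-1/2}\omega_\theta\bar\omega^{-1/2}$, completed arbitrarily off the support of $\bar\omega$. If $\theta$ is the true index and $\theta'$ is the outcome, the law of $(\theta,\theta')$ is symmetric. We use the following known property.

**Theorem 4** (Mishra, Lami and Wilde [18]; see Theorem 2.4 of [14]). For any real numbers $f_\theta$ and any Hermitian operator $L$,
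$$\mathbb E(f_\theta-f_{\theta'})^2\le2\,\mathbb E\operatorname{tr}[\omega_\theta(L-f_\theta)^2].$$

Now let $F_\theta$ be matrices on $X$, let $L$ be any operator on the measured system and $X$, and put $K_\theta=L-I\otimes F_\theta$. Apply Theorem 4 to the real and imaginary parts of each matrix entry and sum. This gives
$$\mathbb E\|F_\theta-F_{\theta'}\|_2^2\le\mathbb E\operatorname{tr}\big[(\omega_\theta\otimes I)(K_\theta^\dagger K_\theta+K_\theta K_\theta^\dagger)\big]. \tag{10}$$
Here and below, $\|\cdot\|_q$ is the Schatten norm.

Non-signalling enters only through the next lemma. Let $p$ be the least odd integer with $p\ge\log_2(2k)$, and let $v=7d/k$. Take $p$ blocks of $b$ copies of $A$. Let $\bar Z^{(j)}$ be the average of the $b$ operators $Z$ that couple a copy in block $j$ to one common register $X$.

**Lemma 4.** Let $\hat H$ be Hermitian on $X$, and put
$$D=H_\rho-\hat H,\qquad L=(\bar Z^{(1)}-\hat H)\cdots(\bar Z^{(p)}-\hat H),\qquad K=L-I\otimes D^p.$$
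Then both $\operatorname{tr}[(\rho^{\otimes pb}\otimes I)K^\dagger K]$ and $\operatorname{tr}[(\rho^{\otimes pb}\otimes I)KK^\dagger]$ are at most
$$\tfrac18\operatorname{tr}D^{2p}+\zeta,\qquad \zeta=(20pv/b)^p.$$

*Proof of Theorem 3.* Set $b=\lceil200pv/\gamma^2\rceil$, so that $\zeta\le\gamma^{2p}/10$. Suppose first that the training state $\rho_\theta$ is drawn from a known prior of finite support, and write $H_\theta=H_{\rho_\theta}$. We maintain a contraction $\hat H$ and track
$$\Phi=\mathbb E\operatorname{tr}(H_\theta-\hat H)^{2p}.$$

To start, apply the pretty good measurement to $b$ copies and set $\hat H=H_{\theta'}$. Use Eq. (10) with $L=\bar Z^{(1)}$ and $F_\theta=H_\theta$. The cross terms between different copies vanish, so
$$\mathbb E\|H_\theta-\hat H\|_2^2\le2d/b\le k.$$
Since $\|H_\theta-\hat H\|\le2$, initially $\Phi\le4^{p-1}k\le8^p$.

In each later round, take $pb$ fresh copies and apply the pretty good measurement for the current posterior. On outcome $\theta'$, update
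$$\hat H\leftarrow(1-t)\hat H+tH_{\theta'},\qquad t=\frac1{4p}.$$
The new estimate is again a contraction.

To analyse a round, condition on the earlier outcomes, so that the old $\hat H$ is fixed. Put $D=H_\theta-\hat H$ and $D'=H_{\theta'}-\hat H$. The operator $L$ of Lemma 4 does not depend on $\theta$. Hence Eq. (10) gives
$$\mathbb E\|D^p-D'^p\|_2^2\le\tfrac14\Phi+2\zeta. \tag{11}$$

For real $\alpha,\beta$ and odd $p$,
$$(\alpha^{2p-1}-\beta^{2p-1})(\alpha-\beta)\le2(\alpha^p-\beta^p)^2.$$
If $\alpha\beta\ge0$, this holds because the left side equals $(\alpha^p-\beta^p)^2-\alpha\beta(\alpha^{p-1}-\beta^{p-1})^2$. If $\alpha\beta<0$, the left side is at most $2(\alpha^{2p}+\beta^{2p})$, which is at most the right side.

Sum this inequality over pairs of eigenvalues of $D$ and $D'$, weighted by the squared overlaps of their eigenvectors. We obtain
$$\operatorname{tr}[(D^{2p-1}-D'^{2p-1})(D-D')]\le2\|D^p-D'^p\|_2^2.$$
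The symmetry of $(\theta,\theta')$ and Eq. (11) then yield
$$\mathbb E\operatorname{tr}[D^{2p-1}D']\ge\tfrac34\Phi-2\zeta.$$

The new error is $D-tD'$. Expand its $2p$-th power into words in $D$ and $D'$. By Hölder's inequality, the trace of each word has expected modulus at most $\Phi$. Therefore
$$\Phi_{\rm new}\le\Phi-2pt\left(\tfrac34\Phi-2\zeta\right)+\big[(1+t)^{2p}-1-2pt\big]\Phi\le\tfrac45\Phi+\zeta,$$
where we used $2pt=1/2$ and $e^{1/2}-3/2<0.15$. The same inequality holds after averaging over the earlier outcomes.

After $s=O(p\log(2/\gamma))$ rounds,
$$\Phi\le(4/5)^s8^p+5\zeta\le\gamma^{2p},$$
and so $\mathbb E\|H_\theta-\hat H\|\le\gamma$. The number of copies, $r=b(1+ps)$, satisfies Eq. (7) and does not depend on the prior.

It remains to remove the prior. Round $\hat H$ to a fixed finite $\gamma$-net of contractions, which raises the error to at most $2\gamma$. The POVMs on $A^{\otimes r}$ with outcomes in this net form a compact convex set, and the expected error is linear in the POVM. By the minimax theorem, for each finite set of states some POVM has expected error at most $2\gamma$ on all of them. By compactness, one POVM does so for every state.

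By Eq. (2), using $\hat H$ in place of $H_\rho$ changes the risk by at most $\gamma$, for every test distribution. Letting $A$ hold $m_n(\epsilon)$ examples gives the statement on sample complexity. ∎

We now justify the three extensions mentioned in the Discussion.

*Weak signalling.* An error $\delta$ in each $Z_i$ does not grow under the averaging and compression used in the proof of Lemma 2. It adds at most $\ell\delta$ to the right side of Eq. (14) below. The average contrast is then at most $\sqrt{m/\ell}+\delta\sqrt m$, whereas excess risk $1/16$ requires contrast at least $3/4$.

*Two unknown states.* Let the classes be independent Haar-random pure states $\psi_\pm$, with equal priors and $m$ training copies of each. The success probability is
$$\tfrac12+\tfrac14\mathbb E\operatorname{tr}[H_\rho(\psi_+-I/d)]+\tfrac14\mathbb E\operatorname{tr}[-H_\rho(\psi_--I/d)].$$
In each term, averaging over the other state leaves a learner to which Lemma 2 applies. The success probability is thus at most $\frac12+\sqrt{m/(m+\ell)}$.

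*General outputs.* Let $\Lambda_\rho$ be the single-instance channel of a non-signalling learner with output system $Y$. Fix a basis of contractions $O_\alpha$ on $Y$. Measuring $(I\pm O_\alpha)/2$ on every output gives a binary non-signalling learner, so Theorem 3 estimates each $\Lambda_\rho^*(O_\alpha)$ on a separate batch of copies.

Choose the channel $\hat\Lambda$ that minimizes the sum of the norm distances to these estimates. Then $\sum_\alpha\|(\hat\Lambda^*-\Lambda_\rho^*)(O_\alpha)\|$ is at most twice the total estimation error. Any risk observable of norm one has the form $\sum_\alpha O_\alpha\otimes S_\alpha$, with $\|S_\alpha\|$ bounded in terms of $\dim Y$. Rescaling $\gamma$ finishes the argument.

## Proofs of the lemmas and of Theorem 1

Lemmas 1 and 2 use the same notation. Fix orthonormal vectors $|0\rangle,\dots,|\ell\rangle$ in $X$. Let $\Omega_j$ be the normalized antisymmetrization of $|1\rangle\cdots|j\rangle$, with $\Omega_0=1$. For a set $S$ of registers and an antisymmetric vector $\omega$ built from $|1\rangle,\dots,|\ell\rangle$, let $|\omega;S\rangle$ carry $\omega$ on $S$, in increasing order, and $|0\rangle$ elsewhere. Vectors with different $S$ are orthogonal.

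We write $|S\rangle$ for the occupation basis of a fermionic Fock space. The annihilation operators are $c_i$, and $c(a)=\sum_ia_ic_i$ for a real vector $a$. Recall that $\|c(a)\|=|a|$.

*Proof of Lemma 1.* Fix a unit vector $\varphi\in A$. Put $\varphi_a=Z_{0a}\varphi$ and $R=\sum_{a=1}^\ell\|\varphi_a\|^2$. We must bound $R$, and may assume $R>0$. Expand
$$\Omega_\ell=\frac1{\sqrt\ell}\sum_{a=1}^\ell|a\rangle\otimes\omega_a,$$
where the $\omega_a$ are orthonormal antisymmetric vectors on $\ell-1$ registers. Define isometries from $\Lambda^\ell(\mathbb C^n)$ and $\Lambda^{\ell-1}(\mathbb C^n)$ into $A\otimes X^{\otimes n}$ by
$$V|S\rangle=\varphi\otimes|\Omega_\ell;S\rangle,\qquad W|T\rangle=\frac1{\sqrt R}\sum_a\varphi_a\otimes|\omega_a;T\rangle.$$

Since $Z_i$ acts only on $AX_i$, the element $\langle T|W^\dagger Z_iV|S\rangle$ vanishes unless $S=T\cup\{i\}$. In that case, let $i$ be the $j$-th element of $S$. By antisymmetry, the matrix element equals
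$$\frac{(-1)^{j-1}}{\sqrt{R\ell}}\sum_a\langle\varphi_a|Z_{0a}|\varphi\rangle=(-1)^{j-1}\sqrt{R/\ell}.$$
In other words, on the $\ell$-particle space,
$$W^\dagger Z_iV=\sqrt{R/\ell}\;c_i. \tag{12}$$

Multiply by $c_i^\dagger$, take the trace and sum over $i$. Using $\sum_ic_i^\dagger c_i=\ell$ and Eq. (1), we get
$$\begin{aligned}
\sqrt{R\ell}\binom n\ell&=\sum_y\operatorname{tr}[c(y)^\dagger W^\dagger G_yV]\\
&\le\sqrt n\sum_y\|G_y^{1/2}W\|_2\,\|G_y^{1/2}V\|_2\\
&\le\sqrt{n\binom n{\ell-1}\binom n\ell}.
\end{aligned}$$
The last step uses the Cauchy–Schwarz inequality and $\sum_yG_y=I$. Squaring gives $R\le n/(n-\ell+1)$. ∎

*Proof of Lemma 2.* For $m=0$ the average contrast is zero, so let $m\ge1$. By fixing the surplus test inputs, we may assume $n=\ell$. Compress the POVM to $\mathrm{Sym}^m(X)\otimes X^{\otimes\ell}$ and average it over conjugation by $U^{\otimes(m+\ell)}$, with $U$ Haar-random. This preserves non-signalling and replaces $\Delta$ by its average.

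The space $\mathrm{Sym}^m(X)\otimes X$ is the sum of two inequivalent irreducible representations of the unitary group. Hence
$$Z_i=\beta I+\eta(2P_i-I),$$
where $P_i$ symmetrizes the training registers together with $X_i$. The expectation of $P_i$ is $1$ for the test state $\psi$ and $1/(m+1)$ for $\psi^\perp$. Thus $\Delta=\eta\,m/(m+1)$, and we may assume $\eta\ge0$.

Assign fermionic modes $e_1,\dots,e_m$ to the training registers and $f_1,\dots,f_\ell$ to the test registers. Since $\ell\le d-1$, the map $|S\rangle\mapsto|\Omega_{|S|};S\rangle$ embeds the Fock states with at most $\ell$ particles isometrically in $X^{\otimes(m+\ell)}$. It intertwines permutations of modes with permutations of registers, because both produce the same reordering sign.

Consider the unit vectors
$$v_i=\frac{mf_i-\sum_je_j}{\sqrt{m(m+1)}},\qquad\text{with Gram matrix}\quad Q_{ii'}=\frac{m\delta_{ii'}+1}{m+1}.$$
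Let $\mathcal F$ be the Fock space over their $\ell$-dimensional span. Permutations of the training modes fix every vector of $\mathcal F$, so $\mathcal F$ embeds in $\mathrm{Sym}^m(X)\otimes X^{\otimes\ell}$.

We claim that $P_i$ acts on $\mathcal F$ as the projector on the states in which mode $v_i$ is empty. Let $E_i$ be the orthogonal complement of $v_i$ within the span. A vector in $E_i$ has equal coordinates on $e_1,\dots,e_m,f_i$, so it is fixed by all permutations of these modes. The average of $v_i$ over the same permutations is zero. Hence $P_i$ fixes $\Lambda(E_i)$ and annihilates $v_i\wedge\Lambda(E_i)$, as claimed.

For real vectors $a,b$ in the span, define the Hermitian operator
$$B(a,b)=\big(c(a)+c(a)^\dagger\big)\big(c(b)^\dagger-c(b)\big).$$
The claim says that $2P_i-I=B(v_i,v_i)$ on $\mathcal F$. Let $\overline{\operatorname{tr}}$ be the normalized trace on $\mathcal F$. The anticommutation relations give
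$$\|B(a,b)\|=|a||b|,\qquad\overline{\operatorname{tr}}\,B(a,b)=0,\qquad\overline{\operatorname{tr}}[B(a,b)B(a',b')]=\langle a,a'\rangle\langle b,b'\rangle.$$

Let $o_i=\sum_{i'}(Q^{-1/2})_{ii'}v_{i'}$, which form an orthonormal basis of the span. Let $u$ be the unit vector along $\sum_iv_i$. Since $Q\ge\frac m{m+1}I$, we have
$$\langle o_i,v_i\rangle=(Q^{1/2})_{ii}\ge\sqrt{\frac m{m+1}},\qquad\langle u,v_i\rangle=\sqrt{\frac{m+\ell}{\ell(m+1)}}. \tag{13}$$
Compress the POVM to $\mathcal F$. By Eq. (1),
$$\sum_i\overline{\operatorname{tr}}[B(o_i,u)Z_i]=\sum_y\overline{\operatorname{tr}}\Big[B\Big(\sum_iy_io_i,u\Big)G_y\Big]\le\sqrt\ell. \tag{14}$$
The left side equals $\eta\sum_i\langle o_i,v_i\rangle\langle u,v_i\rangle$. By Eq. (13), this is at least
$$\eta\sqrt\ell\,\frac{\sqrt{m(m+\ell)}}{m+1}=\Delta\sqrt\ell\,\sqrt{\frac{m+\ell}m}.$$
Comparison with Eq. (14) proves the lemma. ∎

*Proof of Lemma 3.* The learner keeps a symmetric reference, initially $\psi^{\otimes M}$. For each test instance in turn, it measures the projector $P$ that symmetrizes the reference together with the instance. On acceptance it answers $+1$ and adds the instance to the reference. Otherwise it answers $-1$ and discards the instance. In both cases the reference remains in a symmetric subspace.

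Let the reference have $s-1$ registers, of which $N$ are orthogonal to $\psi$. The projector $P$ conserves the total number of such registers, so $N$ can be treated as a classical random variable. A test state $\phi$ is accepted with probability $(1+\langle N_\phi\rangle)/s$, where $N_\phi$ counts the reference registers in state $\phi$.

The next test state is $\psi$ with probability $(d+1)/(2d)$, and $\psi^\perp$ otherwise. The possible changes of $(s,N)$ are as follows.

| Test state and outcome | New value | Probability |
|---|---|---|
| $\psi$, accepted | $(s+1,N)$ | $p_1=\frac{d+1}{2d}\frac{s-N}s$ |
| $\psi$, rejected, leaves orthogonal to $\psi$ | $(s,N-1)$ | $p_1N/s$ |
| $\psi^\perp$, accepted | $(s+1,N+1)$ | $p_2=\frac{d-1+N}{2ds}$ |
| $\psi^\perp$, rejected, leaves in state $\psi$ | $(s,N+1)$ | $p_2(s-N-1)/s$ |

To obtain the second and fourth rows, let $\Pi$ project the test register on the stated final subspace. It annihilates the input vector $\Psi$, so $\Pi(I-P)\Psi=-\Pi P\Psi$. The probability then follows from the permutation symmetry of $P\Psi$.

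Put $f=(N+4)/s$. Since $p_1\ge(s-N)/(2s)$ and $p_2\le(N+2)/(4s)$, the expected change of $f$ in one step is at most
$$\frac{s-N}{s^3}\left(-\frac{N+4}4-\frac N2+\frac{N+2}2\right)\le0.$$
Hence $\mathbb Ef\le4/(M+1)$ at every step. Finally, at every test position,
$$1-\Delta=\mathbb E\left[\frac Ns+\frac{1+N/(d-1)}s\right]\le2\,\mathbb Ef\le\frac8{M+1}.$$
This is the claimed bound. ∎

*Proof of Lemma 4.* We first show that
$$\operatorname{tr}_A[Z(\rho\otimes I)Z]\le vI. \tag{15}$$
Complete an arbitrary unit vector $|0\rangle$ to an orthonormal basis. The expectation of the left side in $|0\rangle$ is
$$\sum_{a=0}^{d-1}\operatorname{tr}[\rho Z_{0a}^\dagger Z_{0a}].$$
The term $a=0$ is at most one. Divide the other terms into at most $1+2d/n$ groups of size at most $\lceil n/2\rceil$. By Lemma 1, each group contributes at most two. The total is at most $3+4d/n\le v$, which proves Eq. (15).

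Let $\xi=\bar Z^{(1)}-I\otimes H_\rho$. Define a completely positive map on the matrices on $X$ by
$$\mathcal V(F)=\operatorname{tr}_{A^{\otimes b}}[(\rho^{\otimes b}\otimes I)\,\xi(I\otimes F)\xi].$$
Cross terms between different copies vanish, so
$$\mathcal V(F)=\frac1b\Big(\operatorname{tr}_A[(\rho\otimes I)Z(I\otimes F)Z]-H_\rho FH_\rho\Big).$$
Thus $\mathcal V(I)\le I/b$, and Eq. (15) gives $\mathcal V^*(I)\le vI/b$. Complete positivity now implies
$$\|\mathcal V\|_{\infty\to\infty}\le\frac1b\le\frac vb,\qquad\|\mathcal V\|_{1\to1}\le\frac vb,\qquad\|\mathcal V\|_{\infty\to1}\le\frac db\le\frac{kv}b.$$

The Riesz–Thorin theorem for Schatten classes [19] states that $\log\|\mathcal V\|_{q\to q'}$ is convex in $(1/q,1/q')$. Therefore
$$\|\mathcal V\|_{q\to q'}\le\frac vb\,k^{1/q'-1/q}\qquad(1\le q'\le q\le\infty).$$

Put $w=2v/b$, $x=\|D\|_{2p}^2$ and $\mathcal T(F)=DFD+\mathcal V(F)$. Since $k^{1/p}\le2$, the last bound and Hölder's inequality give
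$$\|\mathcal T(F)\|_{p/(j+1)}\le(x+w)\|F\|_{p/j},\qquad j=0,\dots,p-1,$$
where $p/0=\infty$. Hence $\operatorname{tr}\mathcal T^p(I)\le(x+w)^p$.

Each factor of $L$ is $D$ plus a copy of $\xi$ on its own block, and $\xi$ has mean zero. Averaging over the blocks therefore sends $L$ to $D^p$. Averaging one block at a time, from the inside out, sends both $L^\dagger L$ and $LL^\dagger$ to $\mathcal T^p(I)$. Both quantities in the lemma thus equal
$$\operatorname{tr}\mathcal T^p(I)-\operatorname{tr}D^{2p}\le(x+w)^p-x^p.$$
If $x\ge9pw$, this is at most $(e^{1/9}-1)x^p\le x^p/8$. Otherwise it is at most $(10pw)^p=\zeta$. ∎

*Proof of Theorem 1.* For the upper bound, let $A$ hold $m_1(\epsilon)$ examples. A learner for one instance assigns a contraction on $A$ to each letter. Let $h_1,\dots,h_n$ be the contractions for the $n$ letters received. Take $r=\lceil3\gamma^{-3/2}\sqrt n\,\rceil$ copies of $A$, and write $\bar h$ for the average of an operator $h$ over these copies.

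Let $\chi(q)=\gamma^{-1/2}\cos(\pi q/2\gamma)$ for $|q|\le\gamma$, and $\chi(q)=0$ otherwise. For a contraction $g$, consider the instrument with Kraus operators $\chi(q-\bar g)$, $q\in\mathbb R$. Its outcome satisfies $|q|\le1+\gamma$ and has first-moment operator $\bar g$.

By Fourier transformation, ignoring the outcome amounts to applying the random unitary
$$e^{-i\kappa\bar g}=(e^{-i\kappa g/r})^{\otimes r}.$$
Here $\kappa$ is symmetrically distributed, with $\mathbb E\kappa^2=\int\chi'(q)^2dq=\pi^2/(4\gamma^2)$. In the Heisenberg picture, the instrument therefore maps $\bar h$ to $\overline{\mathcal D_g(h)}$, where
$$\mathcal D_g(h)=\mathbb E\,e^{i\kappa g/r}he^{-i\kappa g/r}.$$
The first-order term in Taylor's formula averages to zero, so
$$\|\mathcal D_g(h)-h\|\le\frac{\mathbb E\kappa^2}{2r^2}\|[g,[g,h]]\|\le\frac\gamma n\|h\|.$$

Each $\mathcal D_g$ has norm one on the real space of Hermitian operators. A product of at most $n$ of them is thus within $\gamma$ of the identity, and has an inverse of norm at most $1/(1-\gamma)$. We can therefore define contractions recursively by
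$$g_i=(1-\gamma)(\mathcal D_{g_1}\cdots\mathcal D_{g_{i-1}})^{-1}(h_i).$$

Apply the instruments for $g_1,\dots,g_n$ in this order. On outcome $q_i$, output a random sign with mean $q_i/(1+\gamma)$. The $i$-th label then has first-moment operator exactly $\frac{1-\gamma}{1+\gamma}\bar h_i$. This does not depend on the other letters, so the learner is non-signalling. By Eq. (2), its risk exceeds the original one by at most $\gamma$.

For the lower bound, let $\mathcal K_0$ be a space carrying $n$ anticommuting traceless reflections $\Gamma_1,\dots,\Gamma_n$. Put $\mathcal K=\mathcal K_0\oplus\mathbb Ce_+\oplus\mathbb Ce_-$. The alphabet is a finite net of the traceless reflections on $\mathcal K$. A member of the problem is specified by a letter $R$ and a unit eigenvector $\psi$ of $R$. The training example is $\psi$, the test instance is $R$, and the label is the eigenvalue. Measuring $R$ on one example gives the label, so $m_1(0)=1$.

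Choose the net and a measurable rounding map to it so fine that the following holds. For each eigenvector $\psi$ of a traceless reflection, the rounded reflection has an eigenvector $\tilde\psi$ with the same eigenvalue and $\frac12\|\psi^{\otimes n}-\tilde\psi^{\otimes n}\|_1\le1/12$.

Suppose that a non-signalling learner has risk at most $1/4$ with $m$ examples. We may assume $m\le n$. By rounding, it extends to all traceless reflections, with risk at most $1/3$. Compress it to $\mathrm{Sym}^m(\mathcal K)$, and average over a Haar-random unitary applied to all examples and all instances. These steps preserve non-signalling and the risk bound.

If $\mathcal K_\pm$ are the eigenspaces of $R$, then
$$\mathrm{Sym}^m(\mathcal K)=\bigoplus_{j=0}^m\mathrm{Sym}^j(\mathcal K_+)\otimes\mathrm{Sym}^{m-j}(\mathcal K_-).$$
The summands are inequivalent irreducible representations of the stabilizer of $R$. The first-moment operator for the letter $R$ is therefore a scalar $f(j)$ on the $j$-th summand, and covariance makes $f$ independent of $R$. The risk bound gives $f(m)\ge1/3$ and $f(0)\le-1/3$. Hence $m\ge1$, and for some $j$,
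$$\eta:=\tfrac12\big(f(j+1)-f(j)\big)\ge\frac1{3m}.$$

Present the instances $R_i=\Gamma_i\oplus1\oplus(-1)$. Compress to the training states with $j$ particles in $e_+$, $m-1-j$ particles in $e_-$, and one particle in $\mathcal K_0$. This subspace is a copy of $\mathcal K_0$, on which $Z_i$ equals $\eta\Gamma_i$ plus a multiple of the identity. With the normalized trace on $\mathcal K_0$,
$$n\eta=\sum_i\overline{\operatorname{tr}}[\Gamma_iZ_i]=\sum_y\overline{\operatorname{tr}}\Big[\Big(\sum_iy_i\Gamma_i\Big)G_y\Big]\le\sqrt n.$$
Thus $m\ge\sqrt n/3$. ∎
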